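# Regression without a Regularization Constant: Convex Regularizers Are Closed under Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the free parameters of a convex regularizer can be absorbed into the regularizer itself. Consider least squares regression with Gaussian noise, and any countable list of convex regularizers. There is a single convex regularizer whose risk, at every target, is at most a universal multiple of the risk of any member of the list, plus a charge for naming that member. The multiple can be taken arbitrarily close to 4, and it cannot be less than 2. Nothing is assumed about the inputs or about the list.

The proof transports the distribution of the observations onto that of the noise. A scale-free version yields a $\nu$-Support Vector regression algorithm without the constant $C$. This addresses a question left open when $\nu$-SV regression was introduced.

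# 1 Introduction

Given data $(\mathbf x_1,y_1),\dots,(\mathbf x_\ell,y_\ell)$ and a feature map $\Phi$, the $\nu$-Support Vector (SV) regression algorithm of Schölkopf et al. (1998) minimizes

$$\frac12\|\mathbf w\|^2+C\Big(\nu\varepsilon+\frac1\ell\sum_{i=1}^{\ell}\big(|y_i-\langle\mathbf w,\Phi(\mathbf x_i)\rangle-b|-\varepsilon\big)_+\Big) \tag{1}$$

over $\mathbf w$, $b$ and $\varepsilon\ge0$. The parameter $\nu$ controls the fraction of points outside the tube. The constant $C$ is harder to choose, since its best value depends on the unknown target. In classification, those authors removed $C$ by a homogeneity argument, and they asked whether it can be removed in regression too. Later analyses of SV regression retain it (e.g. Steinwart and Christmann, 2008; Malandii and Uryasev, 2022).

The question has a more general form. Learning by convex optimization usually involves an outer search over $C$, over kernels, or over different regularizers. Can one convex problem, fixed before the responses are seen, do the work of the whole search?

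To make this precise, identify a function with its vector of values at the inputs. We begin with the model

$$y=f+\sigma g,\qquad f\in\mathbf R^\ell,$$

where $g$ is a standard Gaussian vector and $\sigma$ is known. A **regularizer** is a proper, lower semicontinuous, convex function $\Omega:\mathbf R^\ell\to(-\infty,\infty]$. An example is the least value of $\frac12\|\mathbf w\|^2$ needed to produce a given vector of function values. The estimate and its risk are

$$P_\Omega(y)=\operatorname*{argmin}_u\ \tfrac12\|y-u\|^2+\Omega(u),\qquad R_\Omega[f]=\mathbf E\|P_\Omega(f+\sigma g)-f\|^2. \tag{2}$$

Our main result says that for any regularizers $\Omega_1,\Omega_2,\dots$ and any weights $p_j>0$ with $\sum_jp_j\le1$, there is a regularizer $\Omega$ such that

$$R_\Omega[f]\le16\,\min_j\Big\{R_{\Omega_j}[f]+\sigma^2\ln\frac1{p_j}\Big\}\qquad\text{for all }f\in\mathbf R^\ell. \tag{3}$$

Bounds of this shape are familiar for procedures that are not of the form (2). They use nonconvex penalties (Barron et al., 1999; Mendelson and Neeman, 2010), or they first compute many estimates and then combine them (Leung and Barron, 2006; Bellec and Yang, 2020). Adaptive convex penalties are known for special structures, such as orthogonal blocks (cf. Cai, 1999; Yuan and Lin, 2006) and sparse vectors under conditions on the design (Su and Candès, 2016; Bellec et al., 2018).

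Other results point to limitations of convex methods. Least squares over a convex set can miss the minimax rate (Chatterjee, 2014). Coordinatewise penalties miss the optimal rate of sparse regression for some designs (Zhang et al., 2017). Convex penalties are biased at large signals (Bellec, 2018) and in general do not attain the Bayes risk (Celentano and Montanari, 2022). To our knowledge, (3) is new even when the list consists of arbitrary linear models.

Section 2 constructs a regularizer that is good on average over a prior. Section 3 deduces (3) and shows that a factor of 2 must be lost. Section 4 gives a version for seminorms, whose construction does not involve $\sigma$. We use it in section 5 to remove $C$ from $\nu$-SV regression, and close with a discussion.

# 2 The Transport Regularizer

In this section $\sigma=1$. The idea is easiest to see when the target is one of finitely many vectors $f_j$. The estimate recovers $f_j$ exactly when the noise lies in the subdifferential $\partial\Omega(f_j)$. These sets have disjoint interiors, so they cannot all be likely. Optimal transport, however, provides a convex function for which they have prescribed Gaussian measures $p_j$. By concentration of measure, typical noise is then within about $\sqrt{2\ln(1/p_j)}$ of the $j$th set.

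This argument pays for a description of the target. To obtain (3), we must pay only for the index of a regularizer that suits the target.

We use three standard facts. Let $\gamma$ be the standard Gaussian density, and let $\mathcal P$ be the set of 1-Lipschitz maps $\mathbf R^\ell\to\mathbf R^\ell$ that are gradients of convex functions. This set is convex and closed under locally uniform limits. The Jacobian of each member exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$.

**(a)** A map belongs to $\mathcal P$ if and only if it equals $P_\Omega$ for some regularizer $\Omega$. If $P\in\mathcal P$, then $I-P\in\mathcal P$. Moreover, $u=P_\Omega(y)$ if and only if $y-u\in\partial\Omega(u)$ (Moreau, 1965).

**(b)** Let $q$ be a smooth positive density with finite second moment. There is a gradient $T$ of a convex function that carries $q$ to $\gamma$ (Brenier, 1991), and

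$$q(y)=\gamma(T(y))\det\nabla T(y)\quad\text{almost everywhere} \tag{4}$$

(McCann, 1997). If $-\nabla^2\ln q\preceq I$, then $T$ is 1-Lipschitz (Caffarelli, 2000; for this formulation, see Chewi and Pooladian, 2023).

**(c)** Every $U\in\mathcal P$ satisfies $\int\gamma(U(y))\det\nabla U(y)\,dy\le1$. Indeed, the fibres of $U$ are convex, so $U$ is injective on the set where its Jacobian exists and is nonsingular. The claim follows from the area formula.

Now let $f$ be random, with finitely many values, and independent of $g$. The density $q$ of $y=f+g$ satisfies

$$-\nabla^2\ln q=I-\operatorname{Cov}(f\mid y)\preceq I.$$

Hence the map $T$ of (b) lies in $\mathcal P$, and by (a), $I-T=P_\Omega$ for some $\Omega$. We call this $\Omega$ the **transport regularizer** of the prior. Its residual $T(y)$ has exactly the distribution of the noise.

To compare it with other regularizers, we first smooth them. Below, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

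**Lemma 1** *For every regularizer $\Omega$ and $0<\lambda<1$, there is a smooth $Q\in\mathcal P$ such that, for every fixed $f$,*

$$\mathbf E\|Q(f+g)-f\|^2+\frac{\lambda}{1-\lambda}\,\mathbf E\|\nabla Q(f+g)\|_{HS}^2\le\frac{R_\Omega[f]}{1-\lambda}. \tag{5}$$

**Proof** Let $s=\sqrt{\lambda/(1-\lambda)}$ and $t=\sqrt{1+s^2}=(1-\lambda)^{-1/2}$. For $z\in\mathbf R^\ell$, write $u=P_\Omega(f+z)$ and $e=u-f$. Then $z-e\in\partial\Omega(u)$, so $P_{t\Omega}$ maps

$$u+t(z-e)=f+tz-(t-1)e$$

to $u$. Since $P_{t\Omega}$ is 1-Lipschitz,

$$\|P_{t\Omega}(f+tz)-f\|\le(t-1)\|e\|+\|e\|=t\,\|P_\Omega(f+z)-f\|. \tag{6}$$

Define $Q(y)=\mathbf E\,P_{t\Omega}(y+sg')$, where $g'$ is an independent standard Gaussian vector. Then $Q$ is smooth and belongs to $\mathcal P$. For fixed $y$, the random vector $\phi=P_{t\Omega}(y+sg')-f$ satisfies

$$\mathbf E\phi=Q(y)-f,\qquad\mathbf E[\phi\,g'^{\top}]=s\nabla Q(y).$$

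Bessel's inequality for the orthonormal variables $1,g'_1,\dots,g'_\ell$ gives

$$\|Q(y)-f\|^2+s^2\|\nabla Q(y)\|^2_{HS}\le\mathbf E\|\phi\|^2.$$

Average over $y=f+g$. As $g+sg'$ has the distribution of $tg$, (6) bounds the resulting right hand side by $t^2R_\Omega[f]$. ∎

For $0<\lambda<1$, put

$$a_\lambda=\frac4{(1-\lambda)^2},\qquad b_\lambda=\frac4{\lambda(1-\lambda)}.$$

Both equal 16 at $\lambda=1/2$.

**Proposition 2** *Let $(J,f)$ be a random pair with finitely many values, independent of $g$. Let $H(J)$ be the entropy of $J$, and let $\Omega$ be the transport regularizer of the distribution of $f$. For all regularizers $\Omega_j$ and all $0<\lambda<1$,*

$$\mathbf E\,R_\Omega[f]\le a_\lambda\,\mathbf E\,R_{\Omega_J}[f]+b_\lambda H(J). \tag{7}$$

**Proof** Let $\tau_j=\Pr\{J=j\}$, discarding values of probability zero. Let $q_j$ be the density of $y$ given $J=j$, so that $\tau_jq_j\le q$. Apply Lemma 1 to $\Omega_j$ to obtain $Q_j$, and set

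$$S_j=I-Q_j,\qquad U_j=(1-\lambda)T+\lambda S_j.$$

These maps belong to $\mathcal P$. We abbreviate $T(y)$, $S_J(y)$ and $U_J(y)$ by $T$, $S$ and $U$, and write

$$e=Q_J(y)-f=g-S,\qquad G=\nabla Q_J(y).$$

We shall show that $S$ and $T$ are close, by comparing the volumes of their images with that of $U$.

By (c),

$$\mathbf E\,\frac{\gamma(U)\det\nabla U}{q_J(y)}=\sum_j\tau_j\int\gamma(U_j)\det\nabla U_j\,dy\le1.$$

Using $q_J\le q/\tau_J$ and (4), we obtain

$$\mathbf E\left[\tau_J\,\frac{\gamma(U)}{\gamma(T)}\,\frac{\det\nabla U}{\det\nabla T}\right]\le1. \tag{8}$$

Let $A=\nabla T$ and $B=\nabla S=I-G$. Almost surely $0\prec A\preceq I$ and $B\succeq0$. Hence $B^{1/2}A^{-1}B^{1/2}\succeq B$, and

$$\frac{\det\nabla U}{\det\nabla T}=\det\big((1-\lambda)I+\lambda B^{1/2}A^{-1}B^{1/2}\big)\ge\det(I-\lambda G). \tag{9}$$

This step removes the Jacobian of $T$, and with it the cost of describing $f$. Substituting (9) into (8) and applying Jensen's inequality yields

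$$0\le H(J)+\tfrac12\mathbf E\|U\|^2-\tfrac12\mathbf E\|T\|^2-\mathbf E\ln\det(I-\lambda G). \tag{10}$$

All terms are finite, since the maps are Lipschitz and $0\preceq G\preceq I$.

We now evaluate them. Because $T$ is standard Gaussian, $\mathbf E\|T\|^2=\ell$. Gaussian integration by parts, conditionally on $(J,f)$, gives $\mathbf E\langle g,e\rangle=\mathbf E\operatorname{tr}G$. Therefore

$$\mathbf E\|S\|^2=\ell-2\,\mathbf E\operatorname{tr}G+\mathbf E\|e\|^2.$$

Together with the identity $\|U\|^2=(1-\lambda)\|T\|^2+\lambda\|S\|^2-\lambda(1-\lambda)\|S-T\|^2$, this gives

$$\tfrac12\mathbf E\|U\|^2-\tfrac12\mathbf E\|T\|^2=-\lambda\,\mathbf E\operatorname{tr}G+\frac\lambda2\mathbf E\|e\|^2-\frac{\lambda(1-\lambda)}2\mathbf E\|S-T\|^2. \tag{11}$$

For $0\le x\le1$, the power series of the logarithm shows that $-\ln(1-\lambda x)\le\lambda x+\lambda^2x^2/(2(1-\lambda))$. Thus

$$-\ln\det(I-\lambda G)\le\lambda\operatorname{tr}G+\frac{\lambda^2}{2(1-\lambda)}\|G\|_{HS}^2. \tag{12}$$

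When (11) and (12) are inserted into (10), the traces cancel. By (5),

$$(1-\lambda)\,\mathbf E\|S-T\|^2\le\mathbf E\|e\|^2+\frac\lambda{1-\lambda}\mathbf E\|G\|^2_{HS}+\frac{2H(J)}\lambda\le\frac{\mathbf ER_{\Omega_J}[f]}{1-\lambda}+\frac{2H(J)}\lambda.$$

Finally, the error of the transport estimate is $y-T-f=e+(S-T)$. Its mean square is at most $2\mathbf E\|e\|^2+2\mathbf E\|S-T\|^2$. Bounding the first term by (5) and the second by the last display proves (7). ∎

The use of (4) together with a determinant inequality is in the tradition of Talagrand (1996) and McCann (1997). Transport maps have also been used for denoising by García Trillos and Sen (2024). There the estimate is given the distribution of the signal, whereas here the residual is given the distribution of the noise.

Note that $T$ depends neither on $J$ nor on the list. Taking $J$ constant and letting $\lambda\to0$ shows that, for every finitely supported prior, the transport regularizer is within a factor of 4 of the best convex regularizer.

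# 3 Eliminating Free Parameters

We now pass from averages to individual targets. The following is our main result.

**Proposition 3** *Let $\Omega_1,\Omega_2,\dots$ be a finite or countable list of regularizers on $\mathbf R^\ell$, let $p_j>0$ with $\sum_jp_j\le1$, and let $\sigma>0$ and $0<\lambda<1$. There is a regularizer $\Omega$ such that*

$$R_\Omega[f]\le\min_j\Big\{a_\lambda R_{\Omega_j}[f]+b_\lambda\sigma^2\ln\frac1{p_j}\Big\}\qquad\text{for all }f\in\mathbf R^\ell. \tag{13}$$

**Proof** By rescaling, we may assume $\sigma=1$. Write $R_P$ for the risk of $P\in\mathcal P$, and $r(f)$ for the right hand side of (13). The minimum is attained at some index $j(f)$, because $p_j\to0$ if the list is infinite.

Fix a finite set $F\subset\mathbf R^\ell$. Given any prior on $F$, apply Proposition 2 with $J=j(f)$. Since $H(J)\le\mathbf E\ln(1/p_J)$, there is a $P\in\mathcal P$ with

$$\mathbf E\big(R_P[f]-r(f)\big)\le0. \tag{14}$$

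Consider the set

$$Z=\{z\in\mathbf R^F:\ \text{for some }P\in\mathcal P,\ z_f\ge R_P[f]-r(f)\text{ for all }f\in F\}.$$

It is convex, since $\mathcal P$ is convex and the risk is convex in $P$. Let $\eta>0$. If $Z$ were disjoint from the open convex set $\{z:\max_fz_f<\eta\}$, a separating hyperplane would give a prior under which every $z\in Z$ has mean at least $\eta$. This contradicts (14). Hence some $P\in\mathcal P$ satisfies $R_P<r+\eta$ throughout $F$.

Take a dense sequence $f_1,f_2,\dots$, and let $P_m$ be such a map for $F=\{f_1,\dots,f_m\}$ and $\eta=1/m$. The maps $P_m$ are 1-Lipschitz, and

$$\|P_m(f_1)-f_1\|\le\sqrt{r(f_1)+1}+\sqrt\ell.$$

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $P\in\mathcal P$. Fatou's lemma gives $R_P[f_i]\le r(f_i)$ for every $i$. The risk of a Lipschitz map is continuous in $f$, so for each $j$ the bound extends to all of $\mathbf R^\ell$. By (a), $P=P_\Omega$ for a regularizer $\Omega$. ∎

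The bound also gives a deviation inequality. The norm of the error is a $\sigma$-Lipschitz function of $g$, so it exceeds $\sqrt{R_\Omega[f]}+\sigma t$ with probability at most $e^{-t^2/2}$.

**Example 4 (The regularization constant)** For every regularizer $\Omega_0$, there is a regularizer $\Omega$ with

$$R_\Omega[f]\le c\,\inf_{C>0}\Big\{R_{\Omega_0/C}[f]+\sigma^2\ln\big(2+\ell\,|\ln C|\big)\Big\}\qquad\text{for all }f, \tag{15}$$

where $c$ is universal. To see this, take $C_j=e^{j/\ell}$ and $p_j=\frac13(1+|j|)^{-2}$ for $j\in\mathbf Z$. Given $C$, let $C_j$ be the least grid point with $C_j\ge C$. If $u=P_{\Omega_0/C}(y)$, then $P_{\Omega_0/C_j}$ maps $u+(C/C_j)(y-u)$ to $u$. Consequently,

$$\|P_{\Omega_0/C_j}(y)-u\|\le\|y-u\|/\ell\le(\sigma\|g\|+\|u-f\|)/\ell.$$

Thus $R_{\Omega_0/C_j}[f]\le8R_{\Omega_0/C}[f]+2\sigma^2$, and (3) applies. Enlarging the list absorbs a choice among countably many kernels as well.

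**Example 5 (Covering numbers)** Let $\mathcal F\subset\mathbf R^\ell$ be any bounded class, convex or not, and let $f_1,\dots,f_{\mathcal N}$ be a Euclidean cover of it at scale $\eta$. Let $\Omega_j$ be zero at $f_j$ and infinite elsewhere. Then (3) gives a convex regularizer whose risk on $\mathcal F$ is at most $16(\eta^2+\sigma^2\ln\mathcal N)$. For the best $\eta$, this is the entropy rate of Yang and Barron (1999). Whenever that rate is minimax, it is therefore attained by least squares with a convex penalty, even if least squares constrained to $\mathcal F$ misses it.

Methods that combine several estimates can have leading constant 1. A convex regularizer cannot, for a reason related to the large signal bias of Bellec (2018).

**Proposition 6** *Let $\sigma=1$. Every regularizer satisfies*

$$\sup_fR_\Omega[f]\ge\ell+\Big(\sqrt\ell-\sqrt{R_\Omega[0]}\Big)_+^2. \tag{16}$$

*Hence (13) cannot hold with $a_\lambda$ replaced by a number less than 2 and $b_\lambda$ by any number independent of $\ell$.*

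**Proof** Put $S=I-P_\Omega$. For $t>1$, draw $f$ from the centered Gaussian distribution with covariance $(t^2-1)I$. Then $y=tz$ with $z$ standard Gaussian, and $\mathbf E[g\mid y]=z/t$. Let $m^2=\mathbf E\|S(tz)\|^2$. The average risk is

$$\mathbf E\|g-S(y)\|^2\ge\ell-2m\sqrt\ell/t+m^2=\ell(1-t^{-2})+(m-\sqrt\ell/t)^2.$$

Since $S$ is monotone,

$$m\sqrt\ell\ge\mathbf E\langle z,S(tz)\rangle\ge\mathbf E\langle z,S(z)\rangle\ge\ell-\sqrt{\ell R_\Omega[0]}.$$

Letting $t\to\infty$ proves (16).

For the last assertion, give equal weights to the two regularizers with estimates $0$ and $y$. An inequality (13) with constants $a,b$ would imply $R_\Omega[0]\le b\ln2$ and $\sup_fR_\Omega[f]\le a\ell+b\ln2$. As $\ell\to\infty$, (16) forces $a\ge2$. ∎

# 4 Scale-Free Regularizers

The regularizer of Proposition 3 depends on the noise level. To remove this dependence, we work with homogeneous functions. By a **seminorm** we mean the support function of a nonempty, symmetric, closed convex set. The value $\infty$ is allowed.

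**Definition 7** *For a seminorm $N$, let*

$$\delta_N(f)=\mathbf E\operatorname{dist}\big(g,\partial N(f)\big)^2,$$

*with $\delta_N(f)=\infty$ if the subdifferential is empty.*

This is a standard measure of the complexity of $f$ under $N$ (Oymak and Hassibi, 2016). It does not change when $f$ is multiplied by a nonzero number. If $N$ is zero on a subspace $V$ and infinite elsewhere, then for $f\in V$ we have $\partial N(f)=V^\perp$ and $\delta_N(f)=\dim V$. The next bound is also standard.

**Lemma 8** *For all $f$ and $f_0$, we have $R_{\sigma N}[f]\le\|f-f_0\|^2+\sigma^2\delta_N(f_0)$.*

**Proof** Let $u=P_{\sigma N}(y)$ and $v\in\partial N(f_0)$. Monotonicity of the subdifferential gives $\langle y-u-\sigma v,u-f_0\rangle\ge0$. Hence

$$\|u-f\|^2\le\|f-f_0\|^2-\|u-f_0\|^2+2\sigma\langle g-v,u-f_0\rangle\le\|f-f_0\|^2+\sigma^2\|g-v\|^2.$$

Minimize over $v$ and take expectations. ∎

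**Proposition 9** *For any countable list of seminorms $N_j$ and weights $p_j>0$ with $\sum_jp_j\le1$, there is a seminorm $N$ such that*

$$\delta_N(f)\le16\min_j\Big\{\delta_{N_j}(f)+\ln\frac1{p_j}\Big\}\qquad\text{for all }f. \tag{17}$$

*In particular, for any countable list of subspaces $V_j$, there is a seminorm with $\delta_N(f)\le16(\dim V_j+\ln(1/p_j))$ for every $j$ and every $f\in V_j$.*

**Proof** Apply Proposition 3 to the $N_j$, with $\sigma=1$ and $\lambda=1/2$. Put $S=I-P_\Omega$. Let $K$ be the closed convex hull of the range of $S$, and let $h$ be its support function.

Fix $f$ for which the right hand side $D$ of (17) is finite. Lemma 8 gives $R_{N_j}[mf]\le\delta_{N_j}(f)$ for all positive integers $m$. Therefore $v_m=S(mf+g)$ satisfies $\mathbf E\|g-v_m\|^2\le D$. By Fatou's lemma,

$$\mathbf E\liminf_m\|g-v_m\|^2\le D.$$

For almost every $g$, we can thus choose a subsequence along which $v_m$ converges to some $v\in K$ with $\|g-v\|=\liminf_m\|g-v_m\|$.

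For any $y'$, monotonicity of $\partial\Omega$ gives

$$\big\langle v_m-S(y'),\ mf+g-v_m-P_\Omega(y')\big\rangle\ge0.$$

Dividing by $m$ and passing to the limit shows that $\langle v-S(y'),f\rangle\ge0$. So $v$ maximizes $\langle\cdot,f\rangle$ over $K$, which means that $v\in\partial h(f)$. We conclude that $\mathbf E\operatorname{dist}(g,\partial h(f))^2\le D$. The same bound holds at $-f$.

Set $N(u)=\frac12(h(u)+h(-u))$, which is a seminorm. If $v\in\partial h(f)$ and $v'\in\partial h(-f)$, then $(v-v')/2\in\partial N(f)$, and

$$\Big\|g-\frac{v-v'}2\Big\|^2\le\tfrac12\|g-v\|^2+\tfrac12\|-g-v'\|^2.$$

Minimizing over $v,v'$ and taking expectations proves (17). ∎

**Example 10 (Sparse kernel expansions)** For each set of $s$ inputs, take the span of the constant vector and the corresponding columns of the kernel matrix, with weight $2^{-s-1}/\binom\ell s$. Proposition 9 gives one seminorm such that

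$$\delta_N(f_0)=O\big(s\ln(e\ell/s)\big)$$

for every expansion $f_0$ with $s\ge1$ terms. By Lemma 8, least squares with the penalty $\sigma N$ has the same risk bound as best subset selection, up to a universal constant. The kernel matrix may be arbitrarily ill-conditioned. The same argument applies to any finite dictionary.

**Example 11 (A single kernel)** For nested subspaces, a suitable seminorm can be written down. It is a group norm on dyadic blocks, as in Yuan and Lin (2006).

Let $\mu_1\ge\dots\ge\mu_\ell$ be the eigenvalues of the kernel matrix. Orthonormalize the constant vector followed by the eigenvectors in this order, skipping any dependent vector, to obtain a basis $v_1,\dots,v_\ell$. Let $V_k$ be the span of its first $k$ elements, with $V_k=\mathbf R^\ell$ and $\mu_k=0$ for $k>\ell$. Let $\Pi_m$ project onto the $v_i$ with $2^m\le i<2^{m+1}$, and put

$$N(u)=2\sum_{m\ge0}2^{m/2}\|\Pi_mu\|. \tag{18}$$

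Take $f_0\in V_k$. A block with $2^m\le k$ contributes at most

$$\mathbf E\big(\|\Pi_mg\|+2\cdot2^{m/2}\big)^2\le9\cdot2^m$$

to $\delta_N(f_0)$. On any other block, the subdifferential is a ball of radius $2\cdot2^{m/2}$. Gaussian concentration bounds its contribution by

$$\int_0^\infty2t\,e^{-(t+2^{m/2})^2/2}\,dt\le2e^{-2^{m-1}}.$$

Summing gives $\delta_N(f_0)\le9(2k-1)+2\le18k$.

A vector $f$ with entries $\langle\mathbf w,\Phi(\mathbf x_i)\rangle+b$ satisfies $\operatorname{dist}(f,V_k)^2\le\|\mathbf w\|^2\mu_k$. Note also that (18) is unchanged when the kernel is multiplied by a positive number.

# 5 $\nu$-SV Regression without $C$

We return to the tube loss, and drop the assumption that the noise is Gaussian with known variance. The slope of this loss is at most one at every noise level. The coefficient of the seminorm can therefore be an absolute constant, as in the pivotal choice of penalty of Belloni and Chernozhukov (2011).

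Assume that the responses lie in $[-M,M]$. For $0<\nu<1$ and a seminorm $N$, consider the convex problem

$$\text{minimize}\quad L(u,\varepsilon)+\sqrt{2\pi}\,N(u)\quad\text{over }u\in\mathbf R^\ell,\ \varepsilon\ge0, \tag{19}$$

where

$$L(u,\varepsilon)=\ell\nu\varepsilon+\sum_i\big(|y_i-u_i|-\varepsilon\big)_++\frac1M\sum_i\big(|u_i|-M\big)_+^2. \tag{20}$$

The last sum acts only on predictions outside the range of the responses. The objective is lower semicontinuous and coercive, so a minimizer $(\hat f,\hat\varepsilon)$ exists.

**Proposition 12** *Problem (19) has the following properties.*

*(i) Multiplying the responses and $M$ by a positive number multiplies the solutions by that number.*

*(ii) If $\hat\varepsilon>0$, at most $\nu\ell$ points lie outside the tube, and at least $\nu\ell$ lie on its boundary or outside it.*

*(iii) Let the $y_i\in[-M,M]$ be independent, and suppose that for some $f\in\mathbf R^\ell$ and $\varepsilon_0>0$,*

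$$\Pr\{y_i>f_i+\varepsilon_0\}=\Pr\{y_i<f_i-\varepsilon_0\}=\nu/2\qquad\text{for all }i.$$

*Suppose that each $y_i$ has a density that is at most $\rho_{\max}$ everywhere, and at least $\rho_{\min}>0$ within distance $a>0$ of the two points $f_i\pm\varepsilon_0$. Put $\beta=5M/(a\rho_{\min})$. Then*

$$\mathbf E\big[\|\hat f-f\|^2+\ell(\hat\varepsilon-\varepsilon_0)^2\big]\le\inf_{f_0}\Big\{(1+6\beta\rho_{\max})\|f_0-f\|^2+4\pi\beta^2\big(\delta_N(f_0)+1\big)\Big\}. \tag{21}$$

**Proof**

**Ad (i):** The objective is positively homogeneous of degree one in $(y,M,u,\varepsilon)$.

**Ad (ii):** This is the argument of Schölkopf et al. (1998). The right derivative in $\varepsilon$ is $\ell\nu-\#\{i:|y_i-\hat f_i|>\hat\varepsilon\}$, and it must be nonnegative. The left derivative is $\ell\nu-\#\{i:|y_i-\hat f_i|\ge\hat\varepsilon\}$, and it must be nonpositive.

**Ad (iii):** Comparison with the feasible point $(0,M)$ shows that $\hat\varepsilon\le M$. We therefore restrict attention to $\varepsilon\in[0,M]$. The assumptions imply that $|f_i|+\varepsilon_0\le M$, $a\le M$, $a\rho_{\min}\le1/2$ and $\rho_{\max}\ge1/(2M)$.

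Let $\bar L=\mathbf EL$ and $\mathcal E(u,\varepsilon)=\bar L(u,\varepsilon)-\bar L(f,\varepsilon_0)$. We first show that

$$\mathcal E(u,\varepsilon)\ge\frac{\|u-f\|^2+\ell(\varepsilon-\varepsilon_0)^2}\beta,\qquad\mathcal E(u,\varepsilon_0)\le3\rho_{\max}\|u-f\|^2. \tag{22}$$

The loss at point $i$ splits into one term for each edge of the tube:

$$\nu\varepsilon+(|y_i-u_i|-\varepsilon)_+=\Big[(y_i-u_i-\varepsilon)_++\frac\nu2(u_i+\varepsilon)\Big]+\Big[(u_i-\varepsilon-y_i)_+-\frac\nu2(u_i-\varepsilon)\Big].$$

As a function of its edge, the expectation of each bracket is minimized at $f_i\pm\varepsilon_0$, and its second derivative is the density of $y_i$. A displacement $t$ of the edge therefore costs between $\frac12\rho_{\min}\min\{t^2,a|t|\}$ and $\frac12\rho_{\max}t^2$. Together with $(|u_i|-M)_+\le|u_i-f_i|$, this proves the upper bound in (22).

For the lower bound, put $d_i^2=(u_i-f_i)^2+(\varepsilon-\varepsilon_0)^2$. If $|u_i|\le2M$, both displacements have size at most $4M$, and their squares sum to $2d_i^2$. They cost at least $a\rho_{\min}d_i^2/(4M)$. If $|u_i|>2M$, then $d_i^2\le\frac52u_i^2$, and the last sum in (20) contributes at least $u_i^2/(4M)\ge d_i^2/(10M)$. In either case the cost is at least $d_i^2/\beta$.

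Next we control the fluctuations of $L$. Fix $f_0$ with $\delta_N(f_0)<\infty$. Write $\Delta=u-f_0$, $\eta=\varepsilon-\varepsilon_0$ and $\kappa=\sqrt{2\pi}$, and define

$$Z(u,\varepsilon)=(\bar L-L)(u,\varepsilon)-(\bar L-L)(f_0,\varepsilon_0),$$

$$W(u,\varepsilon)=\kappa\big(N(u)-N(f_0)\big)+\frac{\|\Delta\|^2+\ell\eta^2}{4\beta}.$$

Suprema below are over $N(u)<\infty$ and $0\le\varepsilon\le M$. Since $(|r|-\varepsilon)_+=\frac12|r-\varepsilon|+\frac12|r+\varepsilon|-\varepsilon$, we have $Z=\frac12(Z_++Z_-)$, where

$$Z_\pm=\sum_i(\mathbf Eh_i^\pm-h_i^\pm),\qquad h_i^\pm=|y_i-(u_i\pm\varepsilon)|-|y_i-(f_{0,i}\pm\varepsilon_0)|.$$

Each $h_i^\pm$ is a 1-Lipschitz function of $\Delta_i\pm\eta$. Let $g$ be a standard Gaussian vector independent of the data, and let $s_i=\operatorname{sgn}g_i$. Then

$$\begin{aligned}\mathbf E\sup(Z_\pm-W)&\le\mathbf E\sup\Big(2\sum_is_ih_i^\pm-W\Big)\\&\le\mathbf E\sup\Big(2\sum_is_i(\Delta_i\pm\eta)-W\Big)\\&\le\mathbf E\sup\Big(\kappa\sum_ig_i(\Delta_i\pm\eta)-W\Big).\end{aligned}$$

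The first step is symmetrization. The second is the contraction inequality with an additive term: in an expected supremum over random signs, replacing 1-Lipschitz functions by their arguments cannot decrease the value (Meir and Zhang, 2003). The third is Jensen's inequality, using $\kappa\,\mathbf E[g_i\mid s_i]=2s_i$.

For $v\in\partial N(f_0)$, we have $N(u)-N(f_0)\ge\langle v,\Delta\rangle$. Completing the squares in $\Delta$ and $\eta$ bounds the last supremum by

$$\kappa^2\beta\Big(\|g-v\|^2+\frac1\ell\Big(\sum_ig_i\Big)^2\Big).$$

Choosing $v$ nearest to $g$, we obtain

$$\mathbf E\sup(Z-W)\le2\pi\beta\big(\delta_N(f_0)+1\big). \tag{23}$$

Finally, let $X^2=\|\hat f-f\|^2+\ell(\hat\varepsilon-\varepsilon_0)^2$. At the solution, $\|\Delta\|^2+\ell\eta^2\le2X^2+2\|f_0-f\|^2$. Comparing the objective there with its value at $(f_0,\varepsilon_0)$ gives

$$\mathcal E(\hat f,\hat\varepsilon)\le\mathcal E(f_0,\varepsilon_0)+\sup(Z-W)+\frac{X^2+\|f_0-f\|^2}{2\beta}.$$

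By (22), this implies

$$X^2\le(1+6\beta\rho_{\max})\|f_0-f\|^2+2\beta\sup(Z-W).$$

Taking expectations and using (23) completes the proof. ∎

With the seminorm (18), problem (19) is a second order cone program of polynomial size. Apart from the kernel and the range of the responses, it requires only $\nu$. If $f_i=\langle\mathbf w,\Phi(\mathbf x_i)\rangle+b$, then Example 11 and (21) give

$$\frac1\ell\,\mathbf E\|\hat f-f\|^2\le c\,\min_{k\ge1}\frac{\|\mathbf w\|^2\mu_k+k}{\ell}, \tag{24}$$

where $c$ depends only on $\beta$ and $\rho_{\max}$. For Gaussian noise of unit variance, this is the order of the minimax risk over the ball of radius $\|\mathbf w\|$ (Donoho et al., 1990). The algorithm reaches it for every radius without being told which one applies, which is the task that tuning $C$ ordinarily performs.

With the seminorm of Proposition 9, the same problem (19) adapts at once to countably many kernels, to the sparse expansions of Example 10, and to any further seminorms that we add to the list.

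# 6 Discussion

We have shown that, up to universal constants and the usual cost of naming a model, selecting among convex regularizers achieves nothing that a single convex regularizer cannot. In particular, structural risk minimization over arbitrary linear models can be carried out by one seminorm. When a convex penalty misses the rate of such a selection procedure, the cause lies in the choice of penalty. Convexity itself costs a leading factor that lies between 2 and 4 in the worst case. Its exact value remains open.

Propositions 3 and 9 are existence results. They give no efficient way to evaluate the regularizer for a general list, and Example 10 suggests that one should not always expect one. All our risks are measured at the training inputs. The comparison with the actual risk of each competitor is proved for squared loss and Gaussian noise. For the tube loss, we have proved the oracle bound (21), whose constants depend on the noise.

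For $\nu$-SV regression, $C$ can thus be abolished in the following sense: one convex program keeps the interpretation of $\nu$ and adapts to the norm of the target. It needs a bound on the responses, and its solution is in general not a sparse expansion in the original kernel. Whether such an expansion can be kept as well is a question we leave open.
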